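# Learning Power Transmission Dynamics from Unordered Snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the dynamics of a power grid can be recovered from its stationary distribution alone, without any time correlations. For the nonlinear swing equations on a connected network we give a complete answer. The stationary distribution always determines the couplings. It also determines the damping and the noise covariance, unless the grid is in thermal equilibrium, in which case it says nothing about the damping. The result needs no genericity assumption and no knowledge of the topology, and the Gaussian noise may have arbitrary unknown spatial correlations. For the linearized equations with independent noise we give an exact graphical criterion, which holds generically on every connected network with at least three generators. We also construct a closed-form estimator of the dynamic state matrix, whose damping error near equilibrium is optimal up to a constant.

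## I. Introduction

Stability monitoring of a transmission grid depends on its dynamic state matrix. Lokhov, Vuffray, Shemetov, Deka and Chertkov [1] estimate this matrix by regressing each Phasor Measurement Unit (PMU) sample on the preceding one. They remark that widely spaced samples reveal only the steady state covariance, and conclude that the state matrix is then unrecoverable in principle. We ask when this conclusion is correct. For the full swing equations the answer is: exactly when the grid is in thermal equilibrium.

Existing ambient methods need time lags [1], [2] or model parameters. The closest is that of Wang, Bialek and Turitsyn [3], which uses equal-time covariances, but requires the inertias and, for the damping, the noise intensities. For general linear systems, the identifiability results of [4], [5] assume a known noise covariance and graph. Those of [6] use independent non-Gaussian noise, and hold generically and up to a time scale. Recovery of nonlinear diffusions from solutions of the Fokker–Planck equation is studied in [7], [8]. Drift and diffusion are identified jointly in [9], [10], but from distributions that change in time.

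Here the data come from one stationary distribution, the noise is Gaussian, and no parameter is known. Our main result rests on a rigidity property. If the damping of even one generator can be changed without changing the stationary distribution, then the whole network is in a Gibbs state. This allows spatially correlated noise, a setting left open in [1].

Section II sets up the model, and Section III states the results. Section IV works out an exactly solvable network, and Section V discusses limitations. The proofs are in the appendices.

## II. Problem formulation

Consider a connected graph whose $N\ge2$ nodes are generators, and write $j\sim i$ for adjacent nodes. The rotor angles $\theta\in\mathbb T^N=(\mathbb R/2\pi\mathbb Z)^N$ and the frequency deviations $\omega\in\mathbb R^N$ obey

$$d\theta=\omega\,dt,\qquad d\omega=(F(\theta)-\Gamma\omega)\,dt+W^{1/2}d\xi, \tag{1}$$

where $\xi$ is a standard Brownian motion. A *model* is a triple $(F,\Gamma,W)$ with $F:\mathbb T^N\to\mathbb R^N$ smooth, $\Gamma=\operatorname{diag}(\gamma)\succ0$ and $W\succ0$. A *grid* is a model with $\Gamma=M^{-1}D$ and

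$$M_iF_i=P_i-\sum_{j\sim i}\big[g_{ij}\cos(\theta_i-\theta_j)+\beta_{ij}\sin(\theta_i-\theta_j)\big]. \tag{2}$$

Here $M$ and $D$ are the positive diagonal inertia and damping matrices, and $P_i$ are the injections. The effective conductances $g_{ij}\in\mathbb R$ and susceptances $\beta_{ij}>0$ are symmetric in $i,j$. The dynamic state matrix at an operating point is

$$A_d=\begin{bmatrix}0&I\\ \partial F/\partial\theta&-\Gamma\end{bmatrix}.$$

We use three standard facts about (1). An invariant law exists, because $|\omega|^2$ is a Lyapunov function. It is unique and has an almost everywhere positive density $\rho$, because Girsanov's theorem makes the transition laws equivalent to Lebesgue measure. This density is smooth by Hörmander's theorem. A *snapshot* is a sample from the invariant law, and we write $\bar\omega=\mathbb E\,\omega$.

Let $\Theta\succ0$ solve $\Gamma\Theta+\Theta\Gamma=W$. We say that a grid is *in equilibrium* if there are scalars $b,\tau,c$ such that

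$$g_{ij}=0\ \text{ on all lines},\qquad P_i=bD_i\ \text{ for all }i,\qquad \Theta=\tau M^{-1}+c\mathbf 1\mathbf 1^{\top}. \tag{3}$$

For independent power fluctuations of intensities $\sigma_i$, we have $W_{ii}=\sigma_i^2/M_i^2$. The last condition then says that the *temperatures* $\tau_i=\sigma_i^2/(2D_i)$ are all equal.

In the ambient regime one linearizes (1). Let $\delta$ be the angle deviations, and let $x=R\delta$ have entries $\delta_i-\delta_N$, $i<N$. Then $X=(x,\omega)$ obeys

$$dX=AX\,dt+\begin{bmatrix}0\\W^{1/2}\end{bmatrix}d\xi,\qquad A=\begin{bmatrix}0&R\\-K&-\Gamma\end{bmatrix}. \tag{4}$$

A *linear model* is a triple $(K,\Gamma,W)$ with $\Gamma$ and $W$ positive diagonal and $A$ stable. No structure is imposed on $K$. Since $KR=-\partial F/\partial\theta$, knowing $A$ is the same as knowing $A_d$. The model of [1] has $KR=M^{-1}L$, where $L$ is the susceptance-weighted Laplacian.

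## III. Identifiability and estimators

### A. Swing equations

Call generator $i$ *thermalized* if

$$(\omega_i-\bar\omega_i)\rho+\sum_j\Theta_{ij}\frac{\partial\rho}{\partial\omega_j}=0.$$

For independent noise, this means that $\omega_i$ is Gaussian with variance $\Theta_{ii}$ and independent of all other coordinates. Our first result holds for arbitrary forces.

**Theorem 1 (Models with a common stationary law).** *Two models $(F,\Gamma,W)$ and $(F',\Gamma',W')$ have the same invariant law if and only if*

$$\Theta'=\Theta,\qquad F'=F+(\Gamma'-\Gamma)\bar\omega,$$

*and every $i$ with $\gamma_i'\ne\gamma_i$ is thermalized in the first model. In particular, the invariant law always determines the function $\partial F/\partial\theta$.*

*Proof:* See Appendix B. □

**Theorem 2 (Equilibrium is the only obstruction).** *Consider any connected grid.*

*(a) If it is not in equilibrium, then no generator is thermalized and no other model has the same invariant law. Thus $\rho$ determines $F$, $\Gamma$, $W$ and $A_d$.*

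*(b) If it is in equilibrium, then every generator is thermalized, and every positive diagonal $\Gamma'$ belongs to a grid with the same invariant law.*

*Proof:* See Appendix C. □

The competing models in (a) may have any smooth force. Conditions (3) are very restrictive: one lossy line, or two unequal temperatures, is enough for identifiability.

An estimator follows from the moment conditions of Hansen and Scheinkman [11]. Let $\vartheta$ collect $\gamma$, $W$ and the coefficients $P_i/M_i$, $g_{ij}/M_i$, $\beta_{ij}/M_i$, treated as free for all ordered pairs $i\ne j$. The infinitesimal generator $\mathcal L_\vartheta$ of (1) is affine in $\vartheta$.

**Corollary 3.** *For every grid out of equilibrium there is a finite set $\mathcal F$ of monomials $e^{\iota k\cdot\theta}\omega^\alpha$, where $\iota^2=-1$, with the following property. Given $n$ independent snapshots, the least-squares estimator*

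$$\widehat\vartheta=\operatorname*{argmin}_{\vartheta'}\sum_{f\in\mathcal F}\Big|\frac1n\sum_{t=1}^n\mathcal L_{\vartheta'}f(\theta_t,\omega_t)\Big|^2$$

*has error $O_P(n^{-1/2})$. Any larger finite set of monomials also works.*

*Proof:* See the end of Appendix C. □

### B. Ambient fluctuations

The invariant law of (4) is Gaussian. Its covariance $\Sigma$ is positive definite by controllability, and solves

$$A\Sigma+\Sigma A^\top=-\operatorname{diag}(0,W). \tag{5}$$

Regress the frequencies on the simultaneous angles, and set

$$B=\Sigma_{\omega x}\Sigma_{xx}^{-1},\qquad C=\Sigma_{\omega\omega}-B\Sigma_{x\omega},\qquad H=BRC+(BRC)^\top.$$

The *residual graph* joins $i\ne j$ whenever $C_{ij}\ne0$. We count an isolated vertex as a bipartite component.

**Theorem 4 (Identifiability from the covariance).**

*(a) Every linear model satisfies*

$$(\gamma_i+\gamma_j)C_{ij}=-H_{ij}\quad(i\ne j),\qquad K=CR^\top\Sigma_{xx}^{-1}-(\Gamma+BR)B. \tag{6}$$

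*The linear models with the same covariance form a relatively open subset of an affine space. Its dimension is the number of bipartite components of the residual graph. Hence $\Sigma$ determines $A_d$ and $W$ if and only if there is no such component.*

*(b) Fix the Laplacian $L$ of any connected network with $N\ge3$. For all inertias, dampings and temperatures outside a proper algebraic set, the residual graph contains every pair at distance one or two in the network. In particular, $\Sigma$ determines $A_d$ and $W$.*

*Proof:* See Appendix D. □

Up to the choice of angle reference, the Jacobian formula of [3] is the case $B=0$ of (6).

Given $n\ge2N-1$ independent snapshots, compute $\widehat B,\widehat C,\widehat H$ from $\widehat\Sigma=n^{-1}\sum_tX_tX_t^\top$, and set

$$\widehat\gamma=\operatorname*{argmin}_u\sum_{i<j}\big[(u_i+u_j)\widehat C_{ij}+\widehat H_{ij}\big]^2,\qquad \widehat K=\widehat CR^\top\widehat\Sigma_{xx}^{-1}-(\widehat\Gamma+\widehat BR)\widehat B. \tag{7}$$

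The minimization is one $N\times N$ linear system. Its conditioning is measured by $\lambda(\widehat C)$, where

$$\lambda(C)^2=\min_{|u|=1}\sum_{i<j}(u_i+u_j)^2C_{ij}^2.$$

Below, $\|\cdot\|$ is the operator norm.

**Theorem 5 (Reconstruction error).**

*(a) With probability at least $1-\epsilon$,*

$$|\widehat\gamma-\gamma|\le\frac r{\lambda(\widehat C)},\qquad \|\widehat K-K\|_F\le r\Big(\|\widehat\Sigma_{xx}^{-1}\|+\frac{\|\widehat B\|}{\lambda(\widehat C)}\Big),$$

*where $r=3(1+\|\widehat B\|^2)\|A\|\operatorname{Tr}\Sigma/\sqrt{\epsilon n}$. Both bounds are read as infinite if $\lambda(\widehat C)=0$.*

*(b) Fix a connected $L$ with $N\ge3$, and fix $(M,D,h)$ outside a proper algebraic set. Let the temperatures be $\tau_i=1+\eta h_i$. There are a ball $\mathcal U$ of dampings around $D$ and constants $c_1,c_2,\eta_0>0$ such that the following hold for $0<\eta\le\eta_0$ and $n\ge c_2/\eta^2$.*

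- *For every damping in $\mathcal U$, with probability at least $0.9$, we have $|\widehat\gamma-\gamma|\le c_2/(\eta\sqrt n)$ and $\|\widehat K-K\|_F\le c_2/\sqrt n$.*
- *For every estimator of $\gamma$, even one that knows $L$, $M$ and the temperatures, some damping in $\mathcal U$ makes its error at least $c_1/(\eta\sqrt n)$ with probability at least $1/4$.*

*Proof:* See Appendix E. □

A small temperature spread $\eta$ therefore multiplies the number of snapshots needed for the damping by $\eta^{-2}$. Once $n\ge c_2/\eta^2$, the error bound for the couplings does not depend on $\eta$.

## IV. Case study

Take $N$ identical machines on a complete graph, with $M=D=I$ and $L=2\Pi$, where $\Pi=I-\mathbf 1\mathbf 1^\top/N$. Let $T=\operatorname{diag}(\tau_i)$, $y=\Pi\delta$ and $S=\Pi T\mathbf 1\mathbf 1^\top/(2N)$. Substitution in (5) verifies that

$$\mathbb E\,yy^\top=\tfrac12\Pi T\Pi,\qquad \mathbb E\,y\omega^\top=S,\qquad \mathbb E\,\omega\omega^\top=T-S-S^\top.$$

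The pseudoinverse of $\Pi T\Pi$ is $T^{-1}-T^{-1}\mathbf 1\mathbf 1^\top T^{-1}/(\mathbf 1^\top T^{-1}\mathbf 1)$. It follows that

$$C_{ij}=\frac{\tau_{\rm a}+\tau_{\rm h}-\tau_i-\tau_j}{2N}\qquad(i\ne j),$$

where $\tau_{\rm a}$ and $\tau_{\rm h}$ are the arithmetic and harmonic means of the temperatures.

For temperatures $(4,1,1)$ the residual graph is a triangle, so (7) consistently estimates the whole state matrix. For $(1,4,4)$ we find $C_{12}=C_{13}=0$, and a two-parameter family of linear models shares the covariance. The exceptional set in Theorem 4(b) thus contains points with unequal temperatures.

For two machines at temperatures $1\pm\eta$ we have $B=(\eta/2)\mathbf 1$. By (6), for small $u$ the same covariance arises from dampings $1\pm u$, susceptance $1-u\eta/2$ and suitably adjusted noise. So after linearization even the line parameter is ambiguous. By Theorem 2, the full swing equations have neither ambiguity.

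## V. Discussion and conclusions

The obstruction anticipated in [1] is a property of equilibrium. For the swing equations it occurs only under (3), and it never affects the couplings. Linearization loses some of this information, but generically none that is needed when $N\ge3$ and the noise is independent.

Theorems 1 and 2 concern the exact invariant law, including its tails and rare phase slips, and Corollary 3 has no explicit constant. Under weak noise, a grid observed for a realistic time samples only a neighborhood of its operating point. Theorems 4 and 5 are the statements relevant to such data.

Two questions remain open. We do not know whether monomials of a fixed degree suffice in Corollary 3 for all grids. We have also not determined how the constants of Theorem 5(b) depend on $N$.

## Appendix A. Two lemmas

Write $\partial_j=\partial/\partial\omega_j$. Let $\nabla$ be the gradient in $\theta$, and let $\nabla_v=v\cdot\nabla$. Introduce the vectors of operators

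$$a=\omega+\Theta\partial,\qquad E=\Theta\nabla-F.$$

The $a_j$ are the usual lowering operators of the Kramers equation [12]. Generator $i$ is thermalized exactly when $(a_i-\bar\omega_i)\rho=0$. The Fokker–Planck operator is

$$\mathcal K=-\omega\cdot\nabla-F\cdot\partial+\sum_j\gamma_j\partial_ja_j.$$

A probability density is invariant if and only if $\mathcal K$ annihilates it. The "if" part is Echeverría's theorem [13, Thm. 4.9.17].

Let $\mathcal N$ be the set of differential operators with smooth complex coefficients that annihilate $\rho$. It contains $\mathcal K$, and it is closed under sums, commutators and left multiplication by functions. The only function in $\mathcal N$ is zero.

We have $[a_j,a_k]=0$, $[\partial_j,a_k]=I_{jk}$ and $[a_j,\omega_k]=\Theta_{jk}$. For a function $f(\theta)$, and with $w=\Theta e_i$, these give

$$[\mathcal K,f]=-\omega\cdot\nabla f,\qquad [\mathcal K,a_i]=E_i+\gamma_ia_i, \tag{A.1}$$

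$$[\mathcal K,E_i]=\nabla F_i\cdot a+(\nabla_wF-\Theta\nabla F_i)\cdot\partial. \tag{A.2}$$

Let $Z=v\cdot a+f$ and $Z'=v'\cdot a+f'$ have coefficients depending only on $\theta$. By (A.1),

$$[\mathcal K,Z]=\sum_j\big[v_j(E_j+\gamma_ja_j)-(\omega\cdot\nabla v_j)a_j\big]-\omega\cdot\nabla f.$$

Since $[a_j,Z']=0$ and $[\omega_j,Z']=-(\Theta v')_j$, we obtain

$$[[\mathcal K,Z],Z']=(v*v')\cdot a+\nabla_{\Theta v}f'+\nabla_{\Theta v'}f,\qquad v*v':=\nabla_{\Theta v}v'+\nabla_{\Theta v'}v. \tag{A.3}$$

Finally, put $q(z)=z^\top\Theta z/2$ and

$$\psi_\theta(z)=\log\int e^{z\cdot\omega}\rho(\theta,\omega)\,d\omega-q(z),\qquad z\in\mathbb R^N.$$

**Lemma 6 (Tails).** *In every model:*

*(a) $|\log\mathbb Ee^{z\cdot\omega}-q(z)|\le c|z|$ for some constant $c$.*

*(b) For almost every $\theta$, the function $\psi_\theta$ is finite and $\psi_\theta(z)\le c_\theta(1+|z|)$.*

*(c) If $v(\theta)$ and $k(\theta)$ are smooth real vector fields with $v\cdot a+k\cdot\partial\in\mathcal N$, then $k=0$.*

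*Proof:* (a) Take a stationary solution on the whole time axis. At time zero $\omega=\chi+Y$, where

$$\chi=\int_{-\infty}^0e^{\Gamma s}W^{1/2}d\xi_s,\qquad Y=\int_{-\infty}^0e^{\Gamma s}F(\theta_s)\,ds.$$

The vector $\chi$ is centered Gaussian with covariance $\Theta$, and $|Y|\le c$ because $F$ is bounded.

(b) By (a), the sum $\sum_{z\in\mathbb Z^N}e^{\psi_\theta(z)-(c+1)|z|}$ is integrable in $\theta$, hence finite almost everywhere. This gives the bound on $\mathbb Z^N$. On each unit cube the convex function $\psi_\theta+q$ is at most its maximum over the vertices, while $q$ varies by $O(1+|z|)$. The bound therefore extends to $\mathbb R^N$.

(c) Suppose $k\not\equiv0$. Choose a nonempty open set $O\subset\mathbb T^N$, a unit vector $e$ and $\kappa>0$ such that $k\cdot e\ge\kappa$ on $O$. Define $d\mathbb P^z=e^{z\cdot\chi-q(z)}d\mathbb P$. We first show that $\mathbb P^z(\theta_0\in O)\ge p$ for some $p>0$ independent of $z$.

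Under $\mathbb P^z$, given the past up to time $-1$, the process on $[-1,0]$ solves (1) with the extra deterministic force $We^{\Gamma s}z$. If $F$ is deleted from this equation, then $\theta_0$ is a Gaussian vector reduced modulo $2\pi$, with a fixed nondegenerate covariance. Whatever its mean, it lies in $O$ with probability at least some $p_0>0$. The Girsanov density that deletes $F$ has second moment at most $\exp(\sup|W^{-1/2}F|^2)$. By Cauchy–Schwarz we may take $p=p_0^2\exp(-\sup|W^{-1/2}F|^2)$.

Let $\mu_z$ be the probability measure proportional to $1_O(\theta_0)e^{z\cdot\omega}d\mathbb P$. Then $d\mu_z/d\mathbb P^z\le e^{2c|z|}/p$. Under $\mathbb P^z$ the vector $\chi-\Theta z$ is centered Gaussian with covariance $\Theta$. For a small fixed $\epsilon>0$, Jensen's inequality gives

$$\exp\big(\epsilon\,\mathbb E_{\mu_z}|\chi-\Theta z|^2\big)\le p^{-1}e^{2c|z|}\,\mathbb Ee^{\epsilon|\chi|^2}.$$

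Hence $\mathbb E_{\mu_z}|\omega-\Theta z|=O(|z|^{1/2})$ as $|z|\to\infty$.

Now integrate $(v\cdot a+k\cdot\partial)\rho=0$ against $1_O(\theta)e^{z\cdot\omega}$. Integration by parts in $\omega$ is justified by a cutoff and (a), and gives

$$\mathbb E_{\mu_z}[v\cdot(\omega-\Theta z)]=\mathbb E_{\mu_z}[k\cdot z].$$

For $z=se$ with $s\to\infty$, the left side is $O(\sqrt s)$ and the right side is at least $\kappa s$. This is a contradiction. □

**Lemma 7.** *Suppose $a_i-b\in\mathcal N$ for a smooth real function $b(\theta)$. Then $b$ is the constant $\bar\omega_i$, and $E_i+\gamma_ib\in\mathcal N$.*

*Proof:* Put $Z=a_i-b$ and $w=\Theta e_i$. By (A.3), $[[\mathcal K,Z],Z]=-2\nabla_wb$, so $\nabla_wb=0$. Therefore $\nabla b$ is constant along each line $\theta+sw$. Next,

$$[\mathcal K,Z]-\gamma_iZ=E_i+\gamma_ib+\omega\cdot\nabla b$$

belongs to $\mathcal N$. That is, $\nabla_w\rho=(F_i-\gamma_ib-\omega\cdot\nabla b)\rho$.

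If $\nabla b\not\equiv0$, there is a point where $\rho>0$ and $-\omega\cdot\nabla b>1+\sup|F_i-\gamma_ib|$. Starting from it, $\rho(\theta+sw,\omega)\ge e^s\rho(\theta,\omega)$ for all $s\ge0$. This is impossible for a continuous function on the torus. Thus $b$ is constant, and integrating $Z\rho=0$ gives $b=\bar\omega_i$. □

## Appendix B. Proof of Theorem 1

Put $u=\gamma'-\gamma$ and $U=\operatorname{diag}(u)$. If $\Theta'=\Theta$, then

$$\mathcal K'-\mathcal K=\sum_j\partial_j\big(u_ja_j-F_j'+F_j\big). \tag{B.1}$$

Under the stated conditions each term annihilates $\rho$, which proves sufficiency.

Conversely, suppose the invariant laws agree. Lemma 6(a) gives $\Theta'=\Theta$, so (B.1) annihilates $\rho$. Fix $\theta$ as in Lemma 6(b), and integrate against $e^{z\cdot\omega}$ in $\omega$. This gives

$$\sum_ju_jz_j\frac{\partial\psi_\theta}{\partial z_j}=(F'-F)(\theta)\cdot z.$$

Let $b(\theta)$ be the gradient of $\psi_\theta$ at $z=0$. The first-order terms give $F'-F=Ub$. Consequently $\phi(z)=\psi_\theta(z)-b\cdot z$ satisfies

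$$\phi(e^{sU}z)=\phi(z)\qquad\text{for all }s\in\mathbb R. \tag{B.2}$$

Moreover, $\phi+q$ is convex and $\phi(z)\le c(1+|z|)$ for some $c$.

We claim that $\phi$ does not depend on $z_i$ if $u_i\ne0$. The scaling argument was suggested by the theory of bivariate Hermite expansions [14]. Since (B.2) is unchanged by $u\mapsto-u$, assume $u_i>0$. Differentiating (B.2) twice gives

$$\frac{\partial^2\phi}{\partial z_i^2}(z)=e^{2su_i}\frac{\partial^2\phi}{\partial z_i^2}(e^{sU}z)\ge-e^{2su_i}\Theta_{ii}.$$

Letting $s\to-\infty$ shows that $\phi$ is convex in $z_i$.

Now fix the other coordinates and let $|z_i|\to\infty$. Take $s=-\kappa\log|z_i|$, with $\kappa=1/(2\max_j|u_j|)$. Then

$$\phi(z)=\phi(e^{sU}z)\le O\big(|z_i|^{1-\kappa u_i}+|z_i|^{1/2}\big)=o(|z_i|).$$

A convex function on the line with a sublinear upper bound is constant. This proves the claim.

Thus $\partial\psi_\theta/\partial z_i=(F_i'-F_i)/u_i$ for all $z$. Equivalently, the Laplace transform in $\omega$ of $(a_i-(F'_i-F_i)/u_i)\rho$ vanishes on $\mathbb R^N$. It is entire, so the Fourier transform vanishes too. The function itself is therefore zero for almost every $\theta$, and by continuity for every $\theta$.

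By Lemma 7, generator $i$ is thermalized and $F_i'-F_i=u_i\bar\omega_i$. For indices with $u_i=0$, the identity $F'-F=Ub$ already gives $F_i'=F_i$. □

## Appendix C. Proofs of Theorem 2 and Corollary 3

For (a), by Theorem 1 it suffices to show that one thermalized generator forces (3). We pass annihilating operators from node to node by commutators, as in the proof of positive entropy production for chains in [15]. The operation $*$ is a version of the symmetric product of [16].

Suppose $i$ is thermalized, and put $b=\bar\omega_i$ and $w=\Theta e_i$. By Lemma 7, $E_i+\gamma_ib\in\mathcal N$. Hence the operator (A.2) belongs to $\mathcal N$, and Lemma 6(c) gives

$$\Theta\nabla F_i=\nabla_wF,\qquad \nabla F_i\cdot a\in\mathcal N. \tag{C.1}$$

*Step 1: the parameters near $i$.* Consider a line $\{j,k\}$ with admittance $y=g_{jk}-\iota\beta_{jk}$. The coefficient of $e^{\iota(\theta_j-\theta_k)}$ in $-2F$ is the nonzero vector $f=ye_j/M_j+\bar ye_k/M_k$. The first identity in (C.1) gives

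$$f_i\,\Theta(e_j-e_k)=(w_j-w_k)f.$$

If the line avoids $i$, then $f_i=0$ and so $w_j=w_k$. For a line $\{i,k\}$ we get

$$\Theta(e_i-e_k)=t_k\Big(\frac{e_i}{M_i}+\frac{\bar y}{y}\frac{e_k}{M_k}\Big),\qquad t_k=M_i(w_i-w_k).$$

The left side is real and nonzero, so $t_k\ne0$ and $\bar y/y$ is real. Since $\beta_{ik}>0$, this forces $g_{ik}=0$ and $\bar y/y=-1$.

For distinct neighbors $k,l$ of $i$ we have $(e_i-e_l)^\top\Theta(e_i-e_k)=t_k/M_i$. By symmetry of $\Theta$, all the $t_k$ equal one number $\tau\neq0$. Thus $w_k=w_i-\tau/M_i=:c$ for every neighbor $k$. Every node $j\neq i$ is joined to a neighbor of $i$ by a path avoiding $i$, so $w_j=c$ as well. We conclude that

$$\Theta e_k=\frac{\tau}{M_k}e_k+c\mathbf 1\qquad\text{for }k=i\text{ and all }k\sim i. \tag{C.2}$$

*Step 2: the neighbors are thermalized.* Let $\mathcal M$ be the space of smooth complex vector fields $v(\theta)$ with $v\cdot(a-b\mathbf 1)\in\mathcal N$. It is closed under multiplication by functions. It is closed under $*$ by (A.3), and under $\nabla_w$ by commutation with $E_i+\gamma_ib$.

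The space $\mathcal M$ contains $e_i$. It also contains $\nabla F_i$, by (C.1) and $\mathbf 1\cdot\nabla F_i=0$. Hence it contains $\sum_{k\sim i}\beta_{ik}\cos(\theta_k-\theta_i)e_k$. Applying $(M_i/\tau)\nabla_w$ replaces the cosines by sines. Define

$$\zeta_k=\frac{\beta_{ik}}{M_k}e^{\iota(\theta_k-\theta_i)},\qquad v^{(m)}=\sum_{k\sim i}M_k\zeta_k^me_k.$$

We have just shown that $v^{(1)}\in\mathcal M$. By (C.2), $\Theta v^{(m)}$ equals $\tau\sum_{k\sim i}\zeta_k^me_k$ plus a multiple of $\mathbf 1$. Since $\nabla_{\mathbf 1}\zeta_k=0$,

$$v^{(1)}*v^{(m)}=\iota\tau(m+1)\,v^{(m+1)}.$$

By induction every $v^{(m)}$ lies in $\mathcal M$, that is,

$$\sum_{k\sim i}\zeta_k^m\,M_k(a_k-b)\rho=0\qquad\text{for all }m\ge1.$$

On a dense set of angles the $\zeta_k$ are distinct and nonzero. There the Vandermonde determinant forces $(a_k-b)\rho=0$ for each $k\sim i$, and continuity extends this to all angles. Each neighbor of $i$ is thus thermalized, with the same $b$.

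*Step 3: the whole network.* By connectivity, every generator is thermalized with mean $b$. By Step 1, every line is lossless. Since $e_k$ and $\mathbf 1$ are linearly independent, the constants in (C.2) agree for adjacent choices of $i$. Hence $\Theta=\tau M^{-1}+c\mathbf 1\mathbf 1^\top$.

Lemma 7 now gives $\Theta\nabla\rho=(F-b\Gamma\mathbf 1)\rho$. Fix $\omega$ with $\rho(\cdot,\omega)\not\equiv0$. This linear equation shows that $\rho(\cdot,\omega)$ has no zeros. Since $\nabla\log\rho$ has mean zero on the torus, $F$ has mean $b\Gamma\mathbf 1$. That is, $P_i=bD_i$ for all $i$, which proves (a).

For (b), assume (3). Then $\tau>0$, because $\Theta\succ0$ and $N\ge2$. Set

$$\rho\propto\exp\Big(\frac1\tau\sum_{\text{lines }\{j,k\}}\beta_{jk}\cos(\theta_j-\theta_k)-\frac12(\omega-b\mathbf 1)^\top\Theta^{-1}(\omega-b\mathbf 1)\Big).$$

This density satisfies $a_j\rho=b\rho$, $E_j\rho=-\gamma_jb\rho$ and $\nabla_{\mathbf 1}\rho=0$. Writing $\mathcal K=-a\cdot\nabla+\sum_j\partial_j(E_j+\gamma_ja_j)$, we see that $\mathcal K\rho=0$. So $\rho$ is the invariant density, and every generator is thermalized. By Theorem 1, any $D'$ gives the same law if we take $P_i'=bD_i'$ and $W'=\Gamma'\Theta+\Theta\Gamma'$. □

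*Proof of Corollary 3:* Stationarity gives $\mathbb E\mathcal L_\vartheta f=0$ for every monomial $f$. Suppose some $\vartheta'\ne\vartheta$ satisfies the same equations, with expectations still under $\rho$. The equations are affine, so we may take $\vartheta'$ close enough to $\vartheta$ to define a model.

By Lemma 6(a), we may sum power series and extend the equations to $f=e^{\iota k\cdot\theta+\iota z\cdot\omega}$. Hence $\mathcal K'\rho=0$, which contradicts Theorem 2(a).

The equations therefore have a unique solution. As $\vartheta$ is finite-dimensional, finitely many of them already have full column rank. Their empirical coefficients have error $O_P(n^{-1/2})$, and so does the least-squares solution. □

## Appendix D. Proof of Theorem 4

(a) Put $J=[-B\ \ I]$, $J_0=[I\ \ 0]$ and $\Lambda=A\Sigma+\Sigma A^\top$. We have $J\Sigma=[0\ \ C]$. For any positive definite $\Sigma$, whether or not it solves (5), multiplication gives

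$$-J\Lambda J^\top=\Gamma C+C\Gamma+H,\qquad J\Lambda J_0^\top=CR^\top-(K+\Gamma B+BRB)\Sigma_{xx}. \tag{D.1}$$

The remaining block $J_0\Lambda J_0^\top=R\Sigma_{\omega x}+\Sigma_{x\omega}R^\top$ contains no model parameter. The rows of $J$ and $J_0$ form a basis, so (5) says exactly that these three blocks equal $W$, $0$ and $0$.

For a covariance produced by some linear model, the solutions of (5) are therefore parametrized by the vectors $\gamma$ solving the first equation of (6). The matrices $K$ and $W$ are affine functions of $\gamma$. The homogeneous equation requires $u_i=-u_j$ along every residual edge. This leaves one degree of freedom on each bipartite component and none on the others. Positivity and stability are open conditions, which proves (a).

(b) Write $T=\operatorname{diag}(\tau_i)$, and let $p=L\delta$, an injective linear function of $x$. Set $G=\mathbb E\,pp^\top$, $S=\mathbb E\,p\omega^\top$ and $V=\mathbb E\,\omega\omega^\top$. Equation (5) becomes

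$$LS^\top+SL=0,\qquad SD=LVM-G, \tag{D.2}$$

$$SM+MS^\top+DVM+MVD=2DT. \tag{D.3}$$

The covariance is rational in $(M,D)$, and is linear and monotone in $T$. For $T=I$ the solution is $G=L$, $S=0$, $V=M^{-1}$. Hence, for $\tau_k=1+\eta h_k$ and $i\ne j$,

$$C_{ij}=\eta\,V_{ij}(M,D,h)+O(\eta^2), \tag{D.4}$$

where $V(M,D,h)$ is the solution for $T=\operatorname{diag}(h)$.

It suffices to prove that $V_{ij}\not\equiv0$ when $i$ and $j$ are at distance one or two. The rational function $C_{ij}$ is then nonzero, and these pairs form a connected graph containing a triangle. So suppose that $V_{ij}\equiv0$.

Take $0\preceq T\preceq I$, so that $0\preceq G\preceq L$ and $0\preceq V\preceq M^{-1}$. Put $M=\epsilon\operatorname{diag}(m)$ and let $\epsilon\to0$. The matrices $G$ and $\epsilon V$ stay bounded, and so does $S$ by (D.2). Then (D.3) gives $VM\to T$. By (D.2), every limit point satisfies $S=(LT-G)D^{-1}$ and

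$$LD^{-1}G+GD^{-1}L=2LD^{-1}TL,\qquad G\mathbf 1=0. \tag{D.5}$$

The matrix $LD^{-1}$ has positive eigenvalues on $\mathbf 1^\perp$. So (D.5) has a unique symmetric solution, and the limit does not depend on $m$.

Since $V_{ij}=0$, the $(i,j)$ entry of (D.3) gives $S_{ij}m_j+S_{ji}m_i=0$. In the limit this holds for all positive $m$, so $S_{ij}=S_{ji}=0$. The solution of (D.5) thus satisfies

$$G_{ij}=L_{ij}\tau_j=L_{ij}\tau_i$$

for all $D$ and all $0\preceq T\preceq I$. If $i\sim j$, choosing $\tau_i\ne\tau_j$ gives a contradiction.

Otherwise $L_{ij}=G_{ij}=0$, and $i$ and $j$ have a common neighbor $k$. Take $T=e_ke_k^\top$, set $D_i=D_j=D_k=1$, and send all other dampings to infinity. Since $0\preceq G\preceq L$, there is a limit point $G\succeq0$. The entries $(i,i)$, $(j,j)$ and $(i,j)$ of (D.5) become

$$\frac{G_{ik}}{L_{ik}}=1-\frac{L_{ii}G_{ii}}{L_{ik}^2},\qquad \frac{G_{jk}}{L_{jk}}=1-\frac{L_{jj}G_{jj}}{L_{jk}^2},\qquad \frac{G_{ik}}{L_{ik}}+\frac{G_{jk}}{L_{jk}}=2.$$

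These force $G_{ii}=0$ and $G_{ik}=L_{ik}\ne0$, which contradicts $G\succeq0$. □

## Appendix E. Proof of Theorem 5

(a) Let $\Delta=\widehat\Sigma-\Sigma$, $Q=A\Delta+\Delta A^\top$ and $\widehat J=[-\widehat B\ \ I]$. For Gaussian samples,

$$\mathbb E\|\Delta\|_F^2=\frac{(\operatorname{Tr}\Sigma)^2+\|\Sigma\|_F^2}{n}\le\frac{2(\operatorname{Tr}\Sigma)^2}{n}.$$

By Markov's inequality, $\|\Delta\|_F\le\sqrt2\operatorname{Tr}\Sigma/\sqrt{\epsilon n}$ with probability at least $1-\epsilon$. On this event $\|\widehat J\|^2\|Q\|_F\le r$.

Apply (D.1) to $\widehat\Sigma$ and the true $A$. Using (5), we get

$$\Gamma\widehat C+\widehat C\Gamma+\widehat H=W-\widehat JQ\widehat J^\top,\qquad \widehat K-K=\widehat JQJ_0^\top\widehat\Sigma_{xx}^{-1}-(\widehat\Gamma-\Gamma)\widehat B.$$

Since $W$ is diagonal, the residual of the regression (7) at the true $\gamma$ has norm at most $r$. The design matrix has smallest singular value $\lambda(\widehat C)$, so $|\widehat\gamma-\gamma|\le r/\lambda(\widehat C)$. The second identity and $\|\widehat J\|\ge1$ then give the bound on $\widehat K$.

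(b) By Appendix D, outside a proper algebraic set we have $V_{ij}(M,D,h)\ne0$ for all pairs at distance one or two. Choose a closed ball $\mathcal U$ of positive dampings on which this persists. For small $\eta$, (D.4) gives $\lambda(C)\ge c\eta$ uniformly on $\mathcal U$, for some $c>0$. Also $\|B\|=O(\eta)$, and $\Sigma$ and $\Sigma^{-1}$ are uniformly bounded.

Take $\epsilon=0.1$ in (a). On the event used there, $\widehat B-B$ and $\widehat C-C$ are $O(n^{-1/2})$. Moreover $|\lambda(\widehat C)-\lambda(C)|\le\|\widehat C-C\|_F$. For $n\ge c_2/\eta^2$ with $c_2$ large, it follows that $\lambda(\widehat C)\ge c\eta/2$, $\|\widehat B\|=O(\eta)$ and $\|\widehat\Sigma_{xx}^{-1}\|=O(1)$. Part (a) now gives both upper bounds.

For the lower bound, write the covariance at damping $D'\in\mathcal U$ as $\Sigma_0+\eta\Sigma_1(D')$. The equilibrium covariance $\Sigma_0$ does not depend on $D'$, and $\Sigma_1$ is smooth. The Kullback–Leibler divergence between $n$ snapshots at two dampings is therefore $O(n\eta^2|\gamma'-\gamma''|^2)$.

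Choose two dampings in $\mathcal U$ with $|\gamma'-\gamma''|=2c_1/(\eta\sqrt n)$, where $c_1$ is small enough that the divergence is at most $1/2$. By Pinsker's inequality the total variation distance is at most $1/2$. Le Cam's two-point argument gives the claim. □

## References

[1] A. Y. Lokhov, M. Vuffray, D. Shemetov, D. Deka and M. Chertkov, "Online learning of power transmission dynamics," arXiv:1710.10021, 2017.

[2] H. Sheng and X. Wang, "Online measurement-based estimation of dynamic system state matrix in ambient conditions," arXiv:1905.11679, 2019.

[3] X. Wang, J. Bialek and K. Turitsyn, "PMU-based estimation of dynamic state Jacobian matrix and dynamic system state matrix in ambient conditions," arXiv:1706.01114, 2017.

[4] P. Dettling, R. Homs, C. Améndola, M. Drton and N. R. Hansen, "Identifiability in continuous Lyapunov models," *SIAM J. Matrix Anal. Appl.*, vol. 44, 2023.

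[5] A. L. Garcez Vicente and S. Salehkaleybar, "Identifiability from stationary covariance in linear SDEs with reciprocal interactions and latent variables," arXiv:2610.31310, 2026.

[6] C. O. Recke and N. R. Hansen, "Identifiability and estimation in continuous Lyapunov models," arXiv:2603.17142, 2026.

[7] H. Liu and Z. Liu, "Inversions of stochastic processes from ergodic measures of nonlinear SDEs," arXiv:2512.01307, 2025.

[8] V. I. Bogachev and S. V. Shaposhnikov, "On reconstruction of coefficients of Fokker–Planck–Kolmogorov equations," *J. Evol. Equ.*, vol. 25, art. 20, 2025.

[9] V. Guan et al., "Gradient-flow SDEs have unique transient population dynamics," preprint, 2025.

[10] P. Yu and Q. Li, "On the identifiability of autonomous stochastic differential equations from time marginals," arXiv:2612.19814, 2026.

[11] L. P. Hansen and J. A. Scheinkman, "Back to the future: generating moment implications for continuous-time Markov processes," *Econometrica*, vol. 63, 1995.

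[12] H. Risken, *The Fokker–Planck Equation*, 2nd ed. Springer, 1989.

[13] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*. Wiley, 1986.

[14] O. V. Sarmanov and Z. N. Bratoeva, "Probabilistic properties of bilinear expansions of Hermite polynomials," *Theory Probab. Appl.*, vol. 12, 1967.

[15] J.-P. Eckmann, C.-A. Pillet and L. Rey-Bellet, "Entropy production in nonlinear, thermally driven Hamiltonian systems," *J. Stat. Phys.*, vol. 95, 1999.

[16] A. D. Lewis and R. M. Murray, "Configuration controllability of simple mechanical control systems," *SIAM J. Control Optim.*, vol. 35, 1997.
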